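# The Van Vleck determinant and existence for almost all boundary data in the calculus of variations without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S(A,B)$ be the infimum in a variational problem in $R^n$ with fixed end points $A,B$ and a superlinear $C^2$ Lagrangian $L$ satisfying $|L_t|\le cL$. Without any convexity, we prove that the infimum is attained for almost all $(A,B)$ at which $\det \partial^2S/\partial A\partial B\ne0$. If the maximum defining the Hamiltonian is always attained at one or two nondegenerate points, then for almost all data this condition is equivalent to existence that persists under $C^1$-small potentials. If, in addition, $L$ is smooth and satisfies contact conditions which are generic for $n=1$, then for almost all data it is equivalent to existence itself.

Mathematics Subject Classification number: 49J05

## 1 Introduction

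This paper deals with the problem

$$\int_a^b L(t,x(t),\dot x(t))\,dt\to\inf,\qquad x(a)=A,\quad x(b)=B, \tag{1}$$

where $x:[a,b]\to R^n$ is absolutely continuous and $L$ need not be convex in the velocity. The interval is fixed, and $S(A,B)$ stands for the infimum.

For scalar autonomous problems in which at most two velocities $u_1,u_2$, both nondegenerate, satisfy the maximum condition simultaneously, Smirnov [17] obtained existence from the inequality

$$L_x(x,u_1)u_2\ne L_x(x,u_2)u_1. \tag{2}$$

He observed that, where (2) fails, his method needs a special structure of $L$. Inequality (2) has a second consequence. It makes the end point of an extremal a Lipschitz function of the initial momentum $-S_A$, so the mixed derivative $S_{AB}$ cannot vanish. In Bolza's example of nonexistence, on the other hand, $S$ is near the origin a function of $A$ plus a function of $B$. This suggests a question: *can one tell from the infimum alone whether it is attained?*

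We answer it, up to a null set of data, in terms of $\det S_{AB}$, known in mechanics as the Van Vleck determinant. Under regularity and growth conditions only, and in any dimension, a solution exists for almost all data with $\det S_{AB}\neq0$ (Theorem 1). Under the two-velocity assumption of [17], three properties coincide for almost all data: $\det S_{AB}\ne0$, the analogue of (2) along the relaxed minimizers, and existence stable under small potentials (Theorem 2). Under further smoothness and contact conditions, stability can be omitted (Theorem 3).

The idea is the following. For almost every momentum the maximum condition selects a single velocity. Minimizers of the convexified problem may merge and branch, so they do not form a flow, but we show that they still obey Liouville's theorem. Hence almost no initial point of the phase space leads to a minimizer which mixes velocities. The determinant is the Jacobian that carries this statement over to boundary data.

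Existence without convexity is well understood for scalar autonomous problems [7, 9, 11]. The vector theorems known to us impose a condition on $L$, such as concavity in $x$ [8], almost convexity in the velocity [6], or conditions which exclude relaxed extremals [15]. Theorem 1 has no hypothesis of this kind, and applies also when existence holds for some data and fails for others. Zolezzi [18] related well-posedness to first order differentiability of value functions. Agrachev and Motta [1] obtained second order optimality conditions for extremals with finitely many transversal switchings; Theorem 2 tells for which data the minimizers are of that type.

Three of our tools have known origins. Minty's parametrization is used as in [3, 14]. The volume estimate in Lemma 6 is of the kind used for measure preserving flows in [2]. Lemma 7 adapts the argument for broken bicharacteristics in [13, Section 24.3]. We do not use the theory of almost everywhere flows [4], since minimizers are not known in advance to follow such a flow.

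A word on notation. Subscripts $t,x,u,p,A,B$ indicate partial derivatives, co is the convex hull, $|E|$ is the Lebesgue measure of a set $E$, and $\#E$ is its number of elements. The variable $t$ ranges over a bounded open interval containing $[a,b]$. A *potential* is a $C^2$ function $V(t,x)$, and $\|V\|=\sup|\nabla_{t,x}V|$. The letter $C$ denotes constants which may change from line to line.

## 2 Main results and examples

Our standing assumption is condition (G):

1. $L$ is of class $C^2$;
2. $L(t,x,u)\ge\theta(|u|)$, where $\theta\ge1$ is convex and nondecreasing, and $\theta(r)/r\to\infty$ as $r\to\infty$;
3. $|L_t|\le cL$ for some constant $c$.

Under (G) the function $S$ is locally semiconcave (Lemma 2), so the $n\times n$ matrix $S_{AB}$ exists almost everywhere. Let $L^{**}$ be the convex envelope of $L$ in $u$. A *relaxed minimizer* is a minimizer of $\mathcal J(x)=\int_a^bL^{**}(t,x,\dot x)\,dt$ with the given end points.

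**Theorem 1** *Let (G) hold. For almost all $(A,B)$ such that $\det S_{AB}(A,B)\ne0$, the infimum in (1) is attained. Moreover, for these data every relaxed minimizer solves (1), and every minimizing sequence has a subsequence converging strongly in $W^{1,1}$.*

To state converse results, set

$$H(t,x,p)=\max_u\,(p\cdot u-L(t,x,u)).$$

Let $U(t,x,p)$ be the set of maximizers, and let $\Sigma$ be the set of $(t,x,p)$ where there is more than one. An *extremal* is a Lipschitz solution $z=(x,p)$ of

$$(\dot x,\dot p)\in\mathrm{co}\{(u,L_x(t,x,u))\mid u\in U(t,x,p)\}. \tag{3}$$

It is *optimal* if $x$ is a relaxed minimizer. Each relaxed minimizer belongs to exactly one extremal (Lemma 1).

Following [17], we say that condition (C) holds if each set $U(t,x,p)$ has at most two points and $L_{uu}$ is positive definite at each of them. The map $U$ is upper semicontinuous, so under (C) the implicit function theorem, applied to $L_u=p$, describes it locally. The set $\Sigma$ is closed, and outside it $U$ is a $C^1$ function. Near a point of $\Sigma$ there are two $C^1$ branches $u_1\ne u_2$. Put

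$$H_k=p\cdot u_k-L(t,x,u_k),\qquad \varphi=H_1-H_2,\qquad X_k=\partial_t+u_k\cdot\partial_x+L_x(t,x,u_k)\cdot\partial_p .$$

Then $U$ is $\{u_1\}$, $\{u_2\}$ or $\{u_1,u_2\}$ according as $\varphi>0$, $\varphi<0$ or $\varphi=0$. Since $\nabla H_k=(-L_t,-L_x,u_k)$, the function $\varphi$ is $C^2$ and $\varphi_p=u_1-u_2\neq0$. Thus $\Sigma$ is a $C^2$ hypersurface. Direct calculation gives $X_1\varphi=X_2\varphi=\psi$, where

$$\psi=L_t(t,x,u_2)+L_x(t,x,u_2)\cdot u_1-L_t(t,x,u_1)-L_x(t,x,u_1)\cdot u_2 .$$

Hence $\dot\varphi=\psi$ along every extremal near $\Sigma$. Let $\Gamma$ be the closed set of points of $\Sigma$ where $\psi=0$. An extremal is *transversal* if $(t,z(t))\notin\Gamma$ for all $t$. In the scalar autonomous case, $\psi\ne0$ is inequality (2).

**Theorem 2** *Let (G) and (C) hold. Consider the following properties of $(A,B)$:*

*(a) $\det S_{AB}(A,B)\ne0$;*

*(b) every optimal extremal with these end points is transversal;*

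*(c) there is $\varepsilon>0$ such that problem (1) for $L+V$ is solvable for every potential with $\|V\|<\varepsilon$.*

*Properties (b) and (c) are equivalent for all $(A,B)$, and all three are equivalent for almost all $(A,B)$. For almost all data having these properties, the solution of (1) is unique and piecewise $C^2$.*

**Theorem 3** *Suppose that*

1. *(G) and (C) hold and $L$ is of class $C^\infty$;*
2. *$X_1\psi$ and $X_2\psi$ have no common zero on $\Gamma$;*
3. *for each point of $\Gamma$ and each $k=1,2$ there is $m\ge1$ such that $X_k^m\psi\ne0$ at this point.*

*Then, for almost all $(A,B)$, the infimum in (1) is attained if and only if $\det S_{AB}(A,B)\ne0$.*

In the scalar case the last two assumptions are generic, in the following sense.

**Proposition 1** *Let $n=1$ and let assumption 1 of Theorem 3 hold. For almost all $\alpha\in R^4$ with $\alpha_3>0$, the Lagrangian $L+(\alpha_0+\alpha_1t+\alpha_2t^2)x+\alpha_3x^2$, increased by a suitable constant, satisfies all the assumptions of Theorem 3.*

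We turn to examples. Put $g(u)=1+(1-u^2)^2$. For Bolza's Lagrangian $L=g(\dot x)+x^2$ we have $\Sigma=\{p=0\}$, $\Gamma=\{x=p=0\}$, and $X_k\psi=\pm4$ on $\Gamma$, so Theorem 3 applies. If $|A|+|B|<b-a$, the relaxed minimizer goes to the origin, rests there, and leaves it. For such data $S_{AB}=0$ and there is no solution.

The three examples of [17] also satisfy the assumptions of Theorem 3. They are solvable for all data, so $S_{AB}\ne0$ almost everywhere.

Theorem 3 also covers the planar Lagrangian

$$L=g(\dot x)+\dot y^2+(x-\sin y)^2 .$$

Here $|X_1\psi-X_2\psi|=8$ on $\Gamma$. If assumption 3 failed, analyticity would give an integral curve of some $X_k$ lying in $\Gamma$. Along it $x=\sin y$, $\dot x=\pm1$ and $\ddot y=0$, which is impossible.

Finally, let $L=g(\dot x-1)+x^2$, and take $A<0<B$ with $B-A<2(b-a)$. The relaxed minimizer again rests at the origin, so $S_{AB}=0$. But now zero is one of the two wells, and this minimizer solves (1). Only assumption 3 of Theorem 3 fails. Thus that assumption cannot be dropped, and (c) in Theorem 2 cannot be replaced by mere existence.

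## 3 Reduction to a Hamiltonian inclusion

Condition (G) is assumed from now on. Since $\partial_pH=\mathrm{co}\,U$, we have

$$v\in\mathrm{co}\,U(t,x,p)\iff p\in\partial_uL^{**}(t,x,v)\iff L^{**}(t,x,v)=p\cdot v-H(t,x,p). \tag{4}$$

When (4) holds, $L(t,x,v)=L^{**}(t,x,v)$ if and only if $v\in U(t,x,p)$.

The vector $p$ in (4) is determined by $(t,x,v)$. Indeed, write $v$ as a convex combination $\sum\lambda_iv_i$ with $\lambda_i>0$ and $v_i\in U(t,x,p)$. If $q$ also satisfies (4), then $\sum\lambda_i(q\cdot v_i-L(t,x,v_i))=H(t,x,q)$. Hence $v_i\in U(t,x,q)$, and $q=L_u(t,x,v_i)=p$.

The next lemma is standard, but we need its bounds to be uniform in the potential.

**Lemma 1** *Let $(A,B)$ lie in a ball $D$ and let $\|V\|\le1$. The functional $\mathcal J(x)+\int_a^b V(t,x)\,dt$ attains its minimum, which equals the infimum in (1) for $L+V$. For each minimizer $x$ there is a unique Lipschitz function $p$ with*

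$$(\dot x,\dot p-V_x(t,x))\in\mathrm{co}\{(u,L_x(t,x,u))\mid u\in U(t,x,p)\}. \tag{5}$$

*The functions $x,\dot x,p,\dot p$ are bounded by a constant independent of $(A,B)\in D$ and of $V$. The solutions of (1) for $L+V$ are exactly the minimizers with $\dot x\in U(t,x,p)$ almost everywhere.*

*Proof.* We may take $V(a,0)=0$. A minimizer $x$ exists by Tonelli's theorem. Comparison with an affine function and superlinearity give uniform bounds for $\mathcal J(x)$, $\int|\dot x|$ and $\max|x|$. Hence, for a uniform $R_0$, the set $F=\{|\dot x|\le R_0\}$ has measure at least $(b-a)/2$.

For large $R$, let $E=\{|\dot x|>R\}$ and $\delta=\int_E(|\dot x|/R-1)\,dt\le C/R$. Put $\rho=|\dot x|/R$ on $E$, $\rho=1-\delta/|F|$ on $F$, and $\rho=1$ elsewhere. The function $s(t)=a+\int_a^t\rho$ maps $[a,b]$ onto itself, and $|s(t)-t|\le\delta$. The cost of $x\circ s^{-1}$ is

$$\int_a^b\rho\,\big(L^{**}(s(t),x,\dot x/\rho)+V(s(t),x)\big)\,dt .$$

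The term with $V$ differs from $\int V(t,x)\,dt$ by at most $C\delta$, and (G) gives $L^{**}(s(t),\cdot,\cdot)\le e^{c\delta}L^{**}(t,\cdot,\cdot)$. The difference $\rho L^{**}(t,x,\dot x/\rho)-L^{**}(t,x,\dot x)$ is at most $C\delta$ on $F$. On $E$, by convexity, it is at most $-(\rho-1)H(t,x,q)$, where $q\in\partial_uL^{**}(t,x,\dot x/\rho)$. Here

$$H(t,x,q)\ge|q|-C\ge\theta(R)/R-C .$$

So the cost changes by at most $(C-\theta(R)/R)\delta$, with $C$ independent of $R$. Minimality forces $\delta=0$ for a uniform $R$, that is, $|\dot x|\le R$.

By (4) and measurable selection, $x$ is generated by an optimal generalized control with bounded support. The approximation lemma for such controls [12], with an affine correction of the end point, shows that the two infima coincide. The maximum principle [12] gives (5). It holds in normal form, because a nonzero linear function has no maximum on $R^n$. The remaining assertions follow from (4) and (5). □

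**Lemma 2** *For every closed ball $D\subset R^{2n}$ there are a constant $K$ and a finite convex function $\Phi$ on $R^{2n}$ such that $\Phi(\xi)=K|\xi|^2-S(\xi)$ on $D$, and*

$$2K\xi-\eta\in\partial\Phi(\xi),\qquad \xi=(x(a),x(b)),\quad\eta=(-p(a),p(b)), \tag{6}$$

*for every optimal extremal with $\xi\in D$.*

*Proof.* By (3), for almost every $t$ there is a probability measure $\nu_t$ on $U(t,x,p)$ with $\dot x=\int u\,d\nu_t$ and $\dot p=\int L_x\,d\nu_t$. Let $w$ and $\dot w$ be bounded. Integrate the Taylor expansion of $L(t,x+w,u+\dot w)$ against $\nu_t$. Since $L_u=p$ on $U$, we get

$$L^{**}(t,x+w,\dot x+\dot w)\le L^{**}(t,x,\dot x)+\frac{d}{dt}(p\cdot w)+C(|w|^2+|\dot w|^2). \tag{7}$$

Taking $w$ affine gives

$$S(\xi')\le S(\xi)+\eta\cdot(\xi'-\xi)+K|\xi'-\xi|^2,\qquad\xi'\in D .$$

So $K|\cdot|^2-S$ has on $D$ an affine minorant of slope $2K\xi-\eta$ which touches it at $\xi$. These slopes are bounded. Let $\Phi$ be the supremum of all such minorants. □

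We record two consequences. First, $S$ is continuous. Let $z_j$ be given by Lemma 1 for data $\xi_j\to\xi$ and potentials with $\|V_j\|\to0$. By the convergence theorem for differential inclusions [5, Section 1.4] and the lower semicontinuity of $\mathcal J$, a subsequence of $z_j$ converges uniformly to an optimal extremal with data $\xi$. In particular, the optimal extremals with data in a closed ball form a compact set.

Second, the subdifferential of a finite convex function is single-valued and differentiable almost everywhere, by the theorem of Alexandrov and Mignot [16, Theorem 13.51]. Hence almost every $\xi$ is *regular* in the following sense: $S$ is differentiable at $\xi$, and its supergradients $\eta'$ at points $\xi'\to\xi$ satisfy

$$\eta'=\nabla S(\xi)+\nabla^2S(\xi)(\xi'-\xi)+o(|\xi'-\xi|). \tag{8}$$

By (6), all optimal extremals with regular data $(A,B)$ start at the same point

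$$z(a)=(A,-S_A(A,B)). \tag{9}$$

## 4 Proof of Theorem 1

We begin with the substitute for Liouville's theorem.

**Lemma 3** *Let $t\in\,]a,b]$. Let $E\subset R^{2n}\times R^{2n}$ be a Borel set consisting of pairs $(z(a),z(t))$ with $z$ an optimal extremal, and let $\pi_0,\pi_1$ be the two projections. Then*

$$\int_{R^{2n}}\#(E\cap\pi_0^{-1}(\zeta))\,d\zeta=\int_{R^{2n}}\#(E\cap\pi_1^{-1}(\zeta))\,d\zeta .$$

*In particular, $|\pi_1E|=0$ implies $|\pi_0E|=0$, and $|\pi_0E|\le|\pi_1E|$ if $\pi_1$ is injective on $E$.*

*Proof.* The restriction of an optimal extremal is optimal, so we may assume $t=b$. Both sides are countably additive in $E$, so we may also assume that the end points lie in a closed ball $D$.

Take $\Phi$ from Lemma 2. The proximal map $P=(I+\partial\Phi)^{-1}$ is defined on $R^{2n}$, is Lipschitz, and is the gradient of a convex function. By (6), all the pairs $(\xi,\eta)$ in question lie in the image of the injective Lipschitz map

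$$\xi=P(\omega),\qquad\eta=(1+2K)P(\omega)-\omega,\qquad\omega\in R^{2n}.$$

For almost all $\omega$ the matrices $\nabla\xi$ and $\nabla\eta$ are symmetric and commute. Therefore $\sum_i d\eta_i\wedge d\xi_i=0$. Writing $\xi=(A,B)$ and $\eta=(-p^0,p^1)$, this reads

$$\sum_i dp^0_i\wedge dA_i=\sum_i dp^1_i\wedge dB_i .$$

Take the $n$-th exterior power. It shows that the Lipschitz maps $\omega\mapsto(A,p^0)$ and $\omega\mapsto(B,p^1)$ have equal Jacobians almost everywhere. Apply the area formula [10, 3.2.3] to both maps on the preimage of $E$. □

**Lemma 4** *Let $Z\subset R^{2n}$ be a null set. Then $(A,-S_A(A,B))\notin Z$ for almost all $(A,B)$ with $\det S_{AB}\ne0$.*

*Proof.* We may take $Z$ to be Borel. By (8) and [10, 3.1.8], the regular points are covered by countably many measurable sets on each of which $\nabla S$ is Lipschitz. The Jacobian of $(A,B)\mapsto(A,-S_A)$ has absolute value $|\det S_{AB}|$. By the area formula, its integral over the preimage of $Z$ is zero. □

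Now consider the set

$$M=\{(t,z(a))\mid z\text{ is an optimal extremal},\ t\in[a,b],\ (t,z(t))\in\Sigma\}.$$

The optimal extremals form a $\sigma$-compact set, and $\Sigma$ is the union of the closed sets $\{\operatorname{diam}U\ge1/j\}$. Hence $M$ is $\sigma$-compact.

For fixed $(t,x)$ the convex function $H(t,x,\cdot)$ is differentiable almost everywhere, so each $t$-section of $\Sigma$ is null. By Lemma 3, each $t$-section of $M$ is null. Fubini's theorem gives a null set $Z$ such that every optimal extremal with $z(a)\notin Z$ spends zero time on $\Sigma$.

By (9) and Lemma 4, for almost all data with $\det S_{AB}\ne0$, every optimal extremal starts outside $Z$. Along it $U(t,x,p)=\{\dot x\}$ almost everywhere, so $x$ solves (1) by Lemma 1.

Finally, take a minimizing sequence for such data. A subsequence converges weakly in $W^{1,1}$ to a relaxed minimizer $x$, and its derivatives generate a Young measure $\nu_t$ with barycenter $\dot x$ and $\iint L(t,x,u)\,d\nu_t\,dt\le S(A,B)$. By (4),

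$$\int_a^b\!\!\int\big(L(t,x,u)-p\cdot u+H(t,x,p)\big)\,d\nu_t\,dt\le0 .$$

The integrand is nonnegative and vanishes only on $U(t,x,p)=\{\dot x\}$. So $\nu_t$ is a Dirac measure and the derivatives converge in measure. Being equi-integrable, they converge in $L^1$. Theorem 1 follows. □

## 5 Proof of Theorems 2 and 3

Throughout this section (C) holds. The first lemma is well known; compare [1, Proposition 2.1].

**Lemma 5** *Let $z$ be a transversal extremal on a compact interval, and let $s$ be either end of the interval. Then $z$ meets $\Sigma$ finitely many times, and*

$$\max|\tilde z-z|\le C|\tilde z(s)-z(s)|$$

*for every extremal $\tilde z$ on this interval with $\tilde z(s)$ sufficiently close to $z(s)$.*

*Proof.* Since $\dot\varphi=\psi\ne0$ at the instants when $z$ meets $\Sigma$, these instants are isolated. Away from them, (3) is a differential equation with a $C^1$ right-hand side. It remains to prove the estimate on a short subinterval containing one such instant. We go forward in time, the other direction being the same.

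Number the branches so that $\psi>0$. Along an extremal starting near $z$ the function $\varphi$ increases strictly, so this extremal follows $X_2$ up to some instant $\tau$ and $X_1$ afterwards. Here $\tau$ is the zero of $\varphi$ on the integral curve of $X_2$ through the starting point, or the nearer end of the subinterval if that zero lies outside it. By the implicit function theorem, $\tau$ is a Lipschitz function of the starting point. The estimate follows. □

**Lemma 6** *The initial points $z(a)$ of the optimal extremals which are not transversal form a null set.*

*Proof.* It is enough to consider data in a closed ball. Let $Z$ be the compact set of the corresponding initial points, with the null set $\{\zeta\mid(a,\zeta)\in\Sigma\}$ removed. By Lemma 5, all extremals starting at $\zeta\in Z$ coincide up to the first instant $\tau(\zeta)>a$ at which they meet $\Gamma$.

Fix a compact set containing the graphs of our extremals. Let $\Sigma_\delta$ consist of its points at distance at most $\delta$ from $\Sigma$, so that $|\Sigma_\delta|\le C\delta$. Put

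$$m_\delta(\zeta)=\big|\{t\in[a,\tau(\zeta)[\ \mid(t,z(t))\in\Sigma_\delta\}\big|,\qquad z(a)=\zeta .$$

The condition that $z$ avoids $\Gamma$ on $[a,t]$ is open in $(t,z)$, so the sets used here are $\sigma$-compact.

For fixed $t$, consider the pairs $(z(a),z(t))$ with $z(a)\in Z$, $t<\tau(z(a))$ and $(t,z(t))\in\Sigma_\delta$. By Lemma 5, used backward, $\pi_1$ is injective on this set. By Lemma 3, the measure of its first projection is at most that of the $t$-section of $\Sigma_\delta$. Integration in $t$ yields

$$\int_Zm_\delta(\zeta)\,d\zeta\le C\delta .$$

Along $z$, both $\varphi$ and its Lipschitz derivative $\psi$ vanish at $\tau$. Hence the distance from $(t,z(t))$ to $\Sigma$ is $O((\tau-t)^2)$. Therefore $m_\delta(\zeta)/\delta\to\infty$ as $\delta\to0$, for every $\zeta\in Z$. Fatou's lemma gives $|Z|=0$. □

*Proof of Theorem 2.* **Equivalence of (a) and (b).** By (9) and Lemmas 4 and 6, (a) implies (b) for almost all data.

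Conversely, let $(A,B)$ be regular, and suppose that some optimal extremal $z$ with these data is transversal. By (9) and Lemma 5 it is the only optimal extremal, and $x$ is a piecewise $C^2$ solution of (1). Apply Lemma 5 to an optimal extremal with data $(A,B')$, where $B'\to B$. Together with (6) and (8), it gives

$$|B'-B|\le C|S_{AB}(B'-B)|+o(|B'-B|).$$

Hence $S_{AB}$ is invertible.

**(b) implies (c).** Suppose that the problems for $L+V_j$ have no solutions, with $\|V_j\|\to0$. Take $z_j$ from Lemma 1. A subsequence converges uniformly to an optimal extremal, which is transversal. By (5), along $z_j$ we have $\dot\varphi=\psi+\varphi_p\cdot(V_j)_x$ near $\Sigma$. For large $j$ this is nonzero whenever $z_j$ meets $\Sigma$. So $z_j$ meets $\Sigma$ finitely many times and $x_j$ is a solution, a contradiction.

**(c) implies (b).** Let an optimal extremal $z=(x,p)$ meet $\Gamma$ at an instant $t_0$. Reversing time if necessary, we assume $t_0<b$. Let $\bar u_k=u_k(t_0,z(t_0))$ and $d=\bar u_1-\bar u_2$.

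Given a small $\varepsilon>0$, we construct a smooth potential with $\|V\|\le C\varepsilon$ which destroys existence. It depends on two parameters $0<h<\lambda<1/2$. Below, $C$ does not depend on $\varepsilon,\lambda,h$. The symbols $o(1)$ and $O(1)$ refer to $h\to0$ with $\varepsilon,\lambda$ fixed.

*Step 1. An almost optimal curve which mixes the velocities.* Let $I=[t_0,t_0+h]$, and evaluate $u_1,u_2,\varphi$ along $z$. Define a continuous function $w$ as follows: $w=0$ on $[a,t_0]$, $\dot w=(u_1+u_2)/2-\dot x$ on $I$, and $w$ is affine on $[t_0+h,b]$ with $w(b)=0$. Then $|w|\le Ch$. Put $y=x+\lambda w$.

With $\nu_t$ as in Lemma 2, the velocity $\dot y$ on $I$ is the barycenter of

$$\nu_t^\lambda=(1-\lambda)\nu_t+\tfrac\lambda2(\delta_{u_1}+\delta_{u_2}).$$

Since $L(t,x,u_k)=p\cdot u_k-H_k$ and $2H-H_1-H_2=|\varphi|$, we have

$$\int L(t,x,u)\,d\nu^\lambda_t=L^{**}(t,x,\dot x)+\lambda p\cdot\dot w+\tfrac\lambda2|\varphi|,\qquad\Big|\int L_x(t,x,u)\,d\nu_t^\lambda-\dot p\Big|\le C\lambda .$$

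Also $|\varphi|\le Ch^2$ on $I$, because $\varphi$ and $\dot\varphi$ vanish at $t_0$. Expanding in $x$, we obtain on $I$

$$L^{**}(t,y,\dot y)\le L^{**}(t,x,\dot x)+\lambda\frac d{dt}(p\cdot w)+C\lambda^2h .$$

On $[t_0+h,b]$ we have $|\dot w|\le Ch$, and we use (7) for $\lambda w$. Adding up,

$$\mathcal J(y)\le S(A,B)+C\lambda^2h^2. \tag{10}$$

On $I$ the velocity $\dot y$ lies within distance $Ch$ of the segment

$$\Lambda=\{\bar u_2+sd\mid\lambda/2\le s\le1-\lambda/2\}.$$

Let $I'$ be the middle third of $I$. Extending $y$ by constants and mollifying it, we get a smooth $\tilde y$ such that $|\tilde y-y|\le\lambda^2h^2$, $|\dot{\tilde y}|\le C$, and $\dot{\tilde y}$ lies within distance $Ch$ of $\Lambda$ on $I'$.

*Step 2. The potential.* Put

$$W(e)=\sqrt{\lambda^4h^2+|e|^2}-\lambda^2h,\qquad V(t,x)=\varepsilon W(x-\tilde y(t)).$$

Then $\|V\|\le C\varepsilon\le1$. Suppose that, for a sequence $h\to0$, the problem for $L+V$ has a solution $\hat x$. Let $\hat z=(\hat x,\hat p)$ satisfy (5), and put $e=\hat x-\tilde y$.

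Compare $\hat x$ with $y$. From (10), the inequality $\mathcal J(\hat x)\ge S(A,B)$, and the bounds $|e|-\lambda^2h\le W(e)\le|e|$, we get

$$\int_a^bW(e)\,dt\le\frac{C\lambda^2h^2}{\varepsilon},\qquad\int_{I'}|e|\,dt\le\frac{C\lambda^2h^2}{\varepsilon}. \tag{11}$$

The functions $e$ and $\hat z$ are uniformly Lipschitz by Lemma 1. Hence $\hat x\to x$ uniformly on $[a,b]$, and $|e|/h=O(1)$ on $I'$. By the convergence theorem, every uniform limit point $q$ of $\hat p$ satisfies $\dot x\in\mathrm{co}\,U(t,x,q)$. Uniqueness in (4) gives $q=p$. Thus $\hat z\to z$ uniformly.

*Step 3. The solution cannot oscillate.* On $I'$ put $\hat\varphi(t)=\varphi(t,\hat z(t))$. Its derivative $\psi+\varepsilon\varphi_p\cdot\nabla W(e)$ is Lipschitz. Since $\psi$ and $\varphi_p$ are $C^1$ and $|\nabla W|\le1$, almost everywhere on $I'$

$$\ddot{\hat\varphi}=\varepsilon\,(d+o(1))\cdot\nabla^2W(e)\,\dot e+O(1). \tag{12}$$

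Because $|e|/h=O(1)$, the eigenvalues of $h\nabla^2W(e)$ lie between two positive constants independent of $h$.

As $\hat x$ solves the unrelaxed problem, for almost every $t\in I'$ there is $s\in[\lambda/2,1]$ such that one of the following holds:

$$\dot{\hat x}=u_1,\quad\hat\varphi\ge0,\quad\dot e=sd+o(1);\qquad\qquad\dot{\hat x}=u_2,\quad\hat\varphi\le0,\quad\dot e=-sd+o(1).$$

For small $h$, (12) gives $\ddot{\hat\varphi}\ge1$ in the first case and $\ddot{\hat\varphi}\le-1$ in the second. So $\hat\varphi^2$ is convex and vanishes on no interval, and therefore has at most one zero in $I'$.

Consequently the same case holds throughout an interval of length $h/6$. There $d\cdot\dot e$ has constant sign and $|d\cdot\dot e|\ge\lambda|d|^2/4$. It follows that

$$\int_{I'}|e|\,dt\ge\frac{|d|\,\lambda h^2}{576}.$$

This contradicts (11) if $\lambda$ was chosen small enough compared with $\varepsilon$. So (c) fails. □

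For Theorem 3 we must control solutions which touch $\Gamma$. Call an extremal *ordinary* if $\dot x\in U(t,x,p)$ almost everywhere.

**Lemma 7** *Under the assumptions of Theorem 3, an ordinary extremal on $[a,b]$ meets $\Sigma$ finitely many times.*

*Proof.* Suppose not. After a shift and possibly a reversal of time, the zeros of $\varphi$ along $z$ accumulate at $t=0$ from the right. Then $(0,z(0))\in\Gamma$. We work on a short interval $[0,\delta]$ with $\varphi(\delta)=0$.

Put $\kappa_k=X_k\psi$. At almost every instant, either $z$ follows $X_1$, with $\varphi\ge0$ and $\ddot\varphi=\kappa_1$, or it follows $X_2$, with $\varphi\le0$ and $\ddot\varphi=\kappa_2$. By assumption 2 we can number the branches so that $\kappa_2\ne0$ on $[0,\delta]$. Since $\ddot\varphi=0$ almost everywhere on $\{\varphi=0\}$, the extremal follows $X_2$, up to a null set, exactly on $T=\{\varphi<0\}$.

Let $\mu(t)=|T\cap[0,t]|$, and let $z_1$ be the integral curve of $X_1$ with $z_1(0)=z(0)$. By Gronwall's inequality and assumption 3,

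$$|z(t)-z_1(t)|\le C\mu(t),\qquad\kappa_1(t,z_1(t))=\gamma t^l(1+O(t)), \tag{13}$$

with $\gamma\ne0$ and an integer $l\ge0$. The zero of $\varphi$ along $z_1$ at $t=0$ is isolated. So $T$ is nonempty, however small $\delta$ is.

On a component $]s_0,s_1[$ of $T$, the function $\varphi$ is negative, vanishes at both ends, and satisfies $\ddot\varphi=\kappa_2$. Hence $\kappa_2>0$, and we may assume $\beta\le\kappa_2\le2\beta$ on $[0,\delta]$ for some $\beta>0$.

Let $s$ be the minimum point of $\varphi$ on the component. For $t\in[s_0,s]$ we have $\int_0^t\ddot\varphi=\psi(t)\le0$, whence $\beta\mu(t)\le\int_0^t|\kappa_1|$. Moreover,

$$\beta(s_1-s)^2/2\le|\varphi(s)|\le\beta(s-s_0)^2,$$

so $\mu(s_1)\le3\mu(s)$. Therefore

$$\mu(t)\le\frac3\beta\int_0^t|\kappa_1(r,z(r))|\,dr .$$

This holds on the closure of $T$, and hence on all of $[0,\delta]$. With (13) it gives $\mu(t)\le Ct^{l+1}+Ct\mu(t)$, so $\mu(t)=O(t^{l+1})$. Consequently, along $z$,

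$$\kappa_1=\gamma t^l(1+O(t)),\qquad X_1\kappa_1=\Big(\frac lt+O(1)\Big)\kappa_1,\qquad\psi=O(t^{l+1}),\qquad\varphi=O(t^{l+2}).$$

Consider the Lipschitz function

$$Q=\tfrac12\psi^2-\kappa_1\varphi^++\kappa_2\varphi^-,\qquad\varphi^\pm=\max(\pm\varphi,0).$$

If $\gamma>0$, then $\varphi^+\equiv0$, since $\varphi$ would be convex on a component of $\{\varphi>0\}$ and zero at its ends. So for either sign of $\gamma$, all three terms of $Q$ are nonnegative.

We have $\dot Q=-(X_1\kappa_1)\varphi$ where $\varphi>0$, and $\dot Q=-(X_2\kappa_2)\varphi$ where $\varphi<0$. Almost everywhere on $\{\varphi=0\}$ we have $Q=\dot Q=0$. In all cases $\dot Q\le(l/t+C)Q$, so $t^{-l}e^{-Ct}Q$ is nonincreasing. It tends to zero as $t\to0$, because $Q=O(t^{2l+2})$. Hence $Q\equiv0$ and $T$ is empty, a contradiction. □

*Proof of Theorem 3.* Sufficiency is Theorem 1. For necessity, let $z$ be an ordinary extremal. Let $t_1<\dots<t_N$ be the instants in $]a,b[$ at which it meets $\Sigma$. Put $t_0=a$, $t_{N+1}=b$ and $v_i=\dot x(t_i+)$.

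On each $[t_{i-1},t_i]$ the function $x$ solves the Euler equation with $L_{uu}>0$, and $p=L_u$. This solution extends a little beyond the interval and depends smoothly on its initial data. Along it $\varphi$ has at $t_i$ a zero of finite order $m_i$. Indeed, $m_i=1$ outside $\Gamma$, and assumption 3 applies on $\Gamma$.

Consider the equations

$$L_u(t_i,x(t_i),v_i)=p(t_i),\quad 0\le i\le N,\qquad\qquad\frac{d^{\,m_i-1}\varphi}{dt^{\,m_i-1}}(t_i-)=0,\quad 1\le i\le N .$$

By the implicit function theorem they determine $v_0,t_1,v_1,\dots,t_N,v_N$ successively, and locally uniquely, as smooth functions of $z(a)$. So there is a smooth map $\Psi$ such that $\tilde z(b)=\Psi(\tilde z(a))$ for all ordinary extremals $\tilde z$ with the same integers $N,m_i$ and with nearby parameters $(\tilde z(a),\tilde t_i,\tilde v_i)$.

There are countably many choices of these integers, and for each choice the parameters lie in a finite-dimensional space. By the Lindelöf property, countably many maps $\Psi$ serve for all ordinary extremals.

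Smooth maps between open subsets of $R^{2n}$ take null sets to null sets. Hence the end points $(x(a),x(b))$ of the ordinary extremals starting in the null set of Lemma 6 form a null set. Let $(A,B)$ be regular and outside this set, and let (1) have a solution. Its extremal is ordinary and optimal, and therefore transversal. The first part of the proof of Theorem 2 gives $\det S_{AB}(A,B)\ne0$. □

*Proof of Proposition 1.* Let $V$ be the added polynomial, and put $F=V_x$ and $d=u_1-u_2$. If the added constant is large, $L+V$ satisfies (G). Condition (C), the branches $u_k$ and the two-dimensional surface $\Sigma$ do not depend on $V$. For $L+V$ we have

$$\psi=dF+r,\qquad X_k\psi=d\,(F_t+u_kF_x)+r_k(F),\qquad X_k^2\psi=dF_{tt}+\tilde r_k(F,F_t,F_x),$$

where $r,r_k,\tilde r_k$ are smooth and depend also on $(t,x,p)$.

At a fixed point of $\Sigma$, the numbers $F,F_t,F_x,F_{tt}$ are linear coordinates in the space of parameters $\alpha$. Since $d\ne0$, the locally defined maps

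$$(\psi,X_1\psi,X_2\psi),\qquad(\psi,X_1\psi,X_1^2\psi),\qquad(\psi,X_2\psi,X_2^2\psi)$$

are submersions from $\Sigma\times R^4$ to $R^3$. Their zero sets are three-dimensional manifolds, so their projections to $R^4$ are null. For every other $\alpha$, assumptions 2 and 3 of Theorem 3 hold. □
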